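# A DIRECT PROOF OF THE LIMIT LAWS OF EMPIRICAL φ-DIVERGENCES UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the smallest φ-divergence from the empirical measure of an i.i.d. sample to a measure with prescribed generalized moments. Pelletier (2011) showed, under third-order conditions, that this statistic is asymptotically chi-square at the true moment and asymptotically normal at the other moments of the associated φ-family. Both limits are derived here from Fenchel's inequality and one explicit system of weights, without solving any optimization problem. The moment functions are assumed square integrable and linearly independent together with the constant. The function φ is assumed strictly convex, essentially smooth and $\mathcal C^2$ on $(0,\infty)$, with $\varphi(1)=0$ and, for the chi-square limit, $\varphi''(1)>0$. The third-order conditions are not needed.

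*Index Terms* — Empirical likelihood, φ-divergence, generalized moment, Fenchel's inequality, Wilks' theorem.

*AMS 2000 Classification*: 62G05, 62G20.

## 1 Introduction

Empirical likelihood (Owen, 1988, 1990) assesses a hypothetical value of a mean through the cost of reweighting the sample so that it has this mean. Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $\mu_0$, and let $\Phi$ be a map with values in $\mathbb R^k$. When the cost is measured by a convex function φ, the resulting statistic is

$$T_n(y)=\inf\Big\{\int\varphi(w)\,d\mathbb P_n\ :\ \int w\,d\mathbb P_n=1,\ \int w\,\Phi\,d\mathbb P_n=y\Big\}.\tag{1.1}$$

The population version of this problem leads to densities of the form $\varphi^{*\prime}(\alpha+\langle\theta,\Phi\rangle)$, where $\varphi^*$ is the convex conjugate of φ (Borwein and Lewis, 1991). Pelletier (2011) studied these distributions under the name of *φ-family*. His main result on inference, Theorem 5.2, gives a chi-square limit for $T_n(y)$ when $y$ is the true moment $y_0$, and a normal limit when $y$ is the moment of another member of the family. The proof uses strong duality, the consistency and asymptotic linearity of the empirical Lagrange multiplier, and a dominated third-order expansion of $\varphi^*$.

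The multiplier is also the central object in Owen (1990), in Bertail (2006), and in Broniatowski and Keziou (2012), who treat alternatives and misspecified models as well. For the likelihood divergence and observations in $[0,1]$, see also the central limit theorem of Deep and Agrawal (2026). A second line of work deals with the weights themselves. Duchi, Glynn and Namkoong (2021) obtain the chi-square limit from an expansion of the extreme means over a divergence ball. Namkoong (2026) compares the cost of a shift of order $n^{-1/2}$ with its Euclidean counterpart and localizes the means attainable at bounded cost. These two papers allow much more general functionals than a mean, but their expansions are taken around the uniform weights and do not give the limit law at a fixed $y\neq y_0$.

The purpose of the present note is to prove both limits by one elementary argument. Any feasible weights bound $T_n(y)$ from above, and any multiplier bounds it from below. We take the population density and correct it linearly so that it meets the empirical constraints. The correction is applied only where the density stays away from $0$ and $\infty$. An explicit multiplier then gives a lower bound matching the upper one to the required order. Nothing has to be shown about the optimal weights or the optimal multiplier, not even that they exist. Apart from one-variable calculus, the proof needs only the law of large numbers and the central limit theorem.

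The ingredients have earlier sources. Linear corrections of weights are the calibration weights of Deville and Särndal (1992). At $y=y_0$ ours are the Euclidean likelihood weights of Owen (1991), which also serve as the point of comparison in Namkoong (2026). That an empirical optimal value behaves to first order like the objective at the population solution is a familiar principle in stochastic programming (Shapiro, 1991). Our contribution is to combine a truncated correction with weak duality, which removes the analysis of the optimizers in both regimes.

The note is laid out as follows. Section 2 fixes the notation. Section 3 gives a short derivation of the affine parametrization of the φ-family; its smoothness is proved for bounded $\Phi$ and $\varphi''>0$, and is shown to fail in general. The limit laws are proved in Section 4, which takes from Section 3 only the uniqueness of the parameter. Section 5 deduces the convergence of the minimizing measures. Two elementary facts are collected in an Appendix.

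## 2 Notation and definitions

Let $\mu_0$ be a probability measure on a measurable set $\mathcal X\subset\mathbb R^d$. We write $\mu f$ for $\int f\,d\mu$. Let $\Phi=(\Phi_1,\dots,\Phi_k)$ be such that $1,\Phi_1,\dots,\Phi_k$ are linearly independent elements of $L_2(\mu_0)$. Put $\tilde\Phi=(1,\Phi)$, $y_0=\mu_0\Phi$, and $\tilde y=(1,y)$ for $y\in\mathbb R^k$. The convex function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is subject to the two assumptions of Pelletier (2011).

**Assumption 1**

(i) φ is finite on $(0,\infty)$ and infinite on $(-\infty,0)$,

(ii) φ is strictly convex and $\mathcal C^2$ on $(0,\infty)$,

(iii) $\varphi'(t)\to-\infty$ as $t\downarrow0$ (essential smoothness).

**Assumption 2** $\varphi(1)=0$.

Under Assumption 1, $\varphi'$ is an increasing homeomorphism from $(0,\infty)$ onto an interval $(-\infty,\kappa)$, with $\kappa\le+\infty$. On this interval, the conjugate $\varphi^*(s)=\sup_t\{st-\varphi(t)\}$ is differentiable and $\varphi^{*\prime}=(\varphi')^{-1}$ (Rockafellar, 1970, Section 26). By the definition of $\varphi^*$, we have Fenchel's inequality

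$$\varphi(t)\ge st-\varphi^*(s),\qquad\text{with equality if } t>0 \text{ and } s=\varphi'(t).\tag{2.1}$$

For $\xi\in\mathbb R^{k+1}$, set $u=\langle\xi,\tilde\Phi\rangle$ and, when $u<\kappa$ almost everywhere, $p=\varphi^{*\prime}(u)$. Define

$$\Xi=\{\xi:\ \operatorname{ess\,sup}u<\kappa,\ \mu_0p=1\},\qquad \mathcal F=\{p\,\mu_0:\xi\in\Xi\},\qquad S=\{\mu_0(p\Phi):\xi\in\Xi\}.$$

Thus $\mathcal F$ is the φ-family and $S$ is the set of its $\Phi$-moments. The point $\xi=(\varphi'(1),0,\dots,0)$ gives $p=1$, so that $y_0\in S$.

Let $\xi\in\Xi$ and $a=\operatorname{ess\,sup}u$. On $(-\infty,a]$ we have $0<\varphi^{*\prime}\le\varphi^{*\prime}(a)$. Hence $p$ is positive and bounded, $\varphi^*$ is Lipschitz on this half-line, and

$$p\,\tilde\Phi\ \text{ and }\ \varphi^*(u)\ \text{ are square integrable.}\tag{2.2}$$

For $y=\mu_0(p\Phi)$, we let

$$I_\varphi(y)=\mu_0\varphi(p)=\langle\xi,\tilde y\rangle-\mu_0\varphi^*(u).\tag{2.3}$$

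Integrating (2.1) with $s=u$ proves the second equality. It also shows that $I_\varphi(y)$ is the smallest value of $\mu_0\varphi(w)$ over the densities $w$ with $\Phi$-moment $y$.

## 3 Parametrization of $\mathcal F$

Let $\xi=(\alpha,\theta)$ and $\xi'=(\alpha',\theta')$ be distinct points of $\Xi$, with moments $y$ and $y'$. By linear independence, $u\ne u'$ on a set of positive measure. Since $\varphi^{*\prime}$ is strictly increasing,

$$\langle\theta-\theta',y-y'\rangle=\mu_0\big[(u-u')(p-p')\big]>0.\tag{3.1}$$

In particular, each $y\in S$ comes from exactly one $\xi\in\Xi$. The same inequality yields the affine parametrization.

**Theorem 3.1** *Suppose that Assumption 1 holds.*

*(i) There are a unique set $\Theta\subset\mathbb R^k$ and a unique map $g:\Theta\to\mathbb R$ such that*

$$\mathcal F=\big\{\mu_\theta:=\varphi^{*\prime}\big(g(\theta)+\langle\theta,\Phi\rangle\big)\mu_0\ :\ \theta\in\Theta\big\}.$$

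*The map $m(\theta)=\mu_\theta\Phi$ is a bijection from $\Theta$ onto $S$.*

*(ii) If moreover $\Phi$ is bounded and $\varphi''>0$ on $(0,\infty)$, then $\Theta$ and $S$ are open, $g$ is $\mathcal C^1$, and $m$ is a $\mathcal C^1$-diffeomorphism.*

**Proof.** By (3.1), distinct points of $\Xi$ satisfy $\theta\neq\theta'$ and $y\ne y'$. So $\Xi$ is the graph $\{(g(\theta),\theta):\theta\in\Theta\}$ of a map $g$, and $m$ is bijective. A density $p$ determines $u=\varphi'(p)$, and therefore $\xi$, which gives uniqueness.

Under the conditions of (ii), the set $\{\xi:\operatorname{ess\,sup}u<\kappa\}$ is open. On this set the map $\xi\mapsto\mu_0(p\tilde\Phi)$ is $\mathcal C^1$, with positive definite Jacobian $V=\mu_0[\varphi^{*\prime\prime}(u)\tilde\Phi\tilde\Phi^t]$. The first diagonal entry of $V$ is positive, so the implicit function theorem, applied to $\mu_0p=1$, shows that $\Theta$ is open and $g$ is $\mathcal C^1$. Differentiation in a direction $h$ gives $V\,(g'(\theta)h,\,h)=(0,\,m'(\theta)h)$. Thus $m'(\theta)$ is injective, and the inverse function theorem completes the proof. □

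Theorem 3.3 of Pelletier (2011) asserts the differentiability of $g$ under Assumption 1 alone. The following example shows that some further condition is necessary.

**Example 3.1** *Let $\varphi(t)=t\log t-t+1$, let $\mu_0$ be lognormal, and let $\Phi(x)=(x,x^2)$. Then $\Theta$ contains $0$ and $\mathbb R\times(-\infty,0)$, and $g(\theta)=-\log\mu_0e^{\langle\theta,\Phi\rangle}$. For every $t>0$, monotone convergence gives $g(t,-\varepsilon)\to-\infty$ as $\varepsilon\downarrow0$. Hence $g$ is not continuous at $0$.*

Neither smoothness of $g$ nor boundedness of $\Phi$ is used below.

## 4 Nonparametric inference on the Φ-moment

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu_0$. Fix $y\in S$, and let $\xi$, $u$ and $p$ be associated with it as in Section 2. A function $w$ on the sample is called *feasible* if $\mathbb P_n(w\tilde\Phi)=\tilde y$. Then $T_n(y)$ is the infimum of $\mathbb P_n\varphi(w)$ over feasible $w$, with $\inf\emptyset=+\infty$.

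We first bound $T_n(y)$ on both sides. Let $\lambda=\langle v,\tilde\Phi\rangle$ with $v\in\mathbb R^{k+1}$. By (2.1), $\mathbb P_n\varphi(w)\ge\mathbb P_n[\lambda w-\varphi^*(\lambda)]$. The right-hand side equals $\langle v,\tilde y\rangle-\mathbb P_n\varphi^*(\lambda)$, and so is the same for all feasible $w$. Therefore, for any feasible $w$,

$$\mathbb P_n\big[\lambda w-\varphi^*(\lambda)\big]\ \le\ T_n(y)\ \le\ \mathbb P_n\varphi(w).\tag{4.1}$$

Next we exhibit a feasible $w$. By Lemma A.1(i), we can fix $\eta\in(0,1)$ such that, with $A=\{\eta\le p\le1/\eta\}$, the matrix $M=\mu_0(\mathbf 1_A\tilde\Phi\tilde\Phi^t)$ is positive definite. Set

$$M_n=\mathbb P_n(\mathbf 1_A\tilde\Phi\tilde\Phi^t),\qquad r_n=\tilde y-\mathbb P_n(p\tilde\Phi),\qquad \delta_n=\mathbf 1_A\,\langle M_n^{-1}r_n,\tilde\Phi\rangle.$$

By the law of large numbers, $M_n\to M$. So $M_n$ is invertible with probability tending to one, and we work on this event. Since $\mathbb P_n(\delta_n\tilde\Phi)=r_n$, the function $p+\delta_n$ is feasible. The central limit theorem and (2.2) give $r_n=O_P(n^{-1/2})$. Together with Lemma A.1(ii), this yields

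$$\mathbb P_n\delta_n^2=r_n^tM_n^{-1}r_n=O_P(1/n),\qquad \max_{i\le n}|\delta_n(X_i)|=o_P(1).\tag{4.2}$$

We can now state the main result.

**Theorem 4.1** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $y\in S$,*

$$T_n(y)=I_\varphi(y)-(\mathbb P_n-\mu_0)\varphi^*(u)+O_P(1/n).\tag{4.3}$$

*Consequently,*

$$\sqrt n\,\big(T_n(y)-I_\varphi(y)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=\mu_0\big[\varphi^*(u)^2\big]-\big[\mu_0\varphi^*(u)\big]^2.$$

*(ii) If $\varphi''(1)>0$, then*

$$\frac{2n}{\varphi''(1)}\,T_n(y_0)\xrightarrow{\mathcal D}\chi^2(k).$$

This contains Theorem 5.2 of Pelletier (2011). There, $y$ also ranges over $S$, and it is further assumed that $\varphi^*$ is $\mathcal C^3$ on $\mathbb R$ and that its third derivative satisfies a domination condition. The first of these hypotheses implies $\varphi''(1)>0$, as one sees by differentiating $\varphi^{*\prime}(\varphi'(t))=t$ at $t=1$. Theorem 4.1 also covers Owen's choice $\varphi(t)=t-1-\log t$ and the Hellinger choice $\varphi(t)=2(\sqrt t-1)^2$, whose conjugates are not finite on $\mathbb R$.

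By (ii), the set of $y\in\mathbb R^k$ for which $2nT_n(y)/\varphi''(1)$ does not exceed the $(1-\alpha)$-quantile of $\chi^2(k)$ is a confidence domain for $y_0$ of asymptotic level $1-\alpha$. For $y\in S\setminus\{y_0\}$, the density $p$ is not constant, so $I_\varphi(y)>0$ by Jensen's inequality. By (i), such a $y$ is rejected with probability tending to one.

**Proof.** In both parts we apply (4.1) with $w=p+\delta_n$.

(i) Take $\lambda=u$. By (2.3), the lower bound in (4.1) is

$$\langle\xi,\tilde y\rangle-\mathbb P_n\varphi^*(u)=I_\varphi(y)-(\mathbb P_n-\mu_0)\varphi^*(u).$$

Since $u=\varphi'(p)$ and $\varphi^*(u)=up-\varphi(p)$, the upper bound exceeds the lower bound by

$$\mathbb P_n\big[\varphi(p+\delta_n)-\varphi(p)-\varphi'(p)\delta_n\big].$$

The integrand vanishes outside $A$. At the sample points in $A$, both $p$ and $p+\delta_n$ lie in $[\eta/2,2/\eta]$ with probability tending to one, by (4.2). As $\varphi''$ is bounded on this interval, the difference between the bounds is then at most a constant times $\mathbb P_n\delta_n^2=O_P(1/n)$. This proves (4.3), and the normal limit follows from (2.2) and the central limit theorem.

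(ii) An invertible affine transformation of $\Phi$ and $y_0$ leaves the feasible weights unchanged. We may therefore assume that $y_0=0$ and that $\Phi$ has identity covariance. Here $p=1$ and $A=\mathcal X$, so that $M$ is the identity matrix, $r_n=(0,-\mathbb P_n\Phi)$ and $\mathbb P_n\delta_n=0$.

Write $b=\varphi'(1)$ and $c=\varphi''(1)$. We have $\varphi^*(b)=b$, and the function $\varphi^{*\prime}=(\varphi')^{-1}$ has value $1$ and derivative $1/c$ at $b$. Thus $\varphi^*(b+ct)=b+ct+ct^2/2+o(t^2)$ as $t\to0$. It follows that the two functions

$$(b+ct)(1+t)-\varphi^*(b+ct)\qquad\text{and}\qquad\varphi(1+t)$$

have the same expansion $bt+ct^2/2+o(t^2)$. Take $\lambda=b+c\,\delta_n$, which is a linear combination of the components of $\tilde\Phi$. The two bounds in (4.1) are then the empirical means of these two functions at $t=\delta_n$. By (4.2), each equals $(c/2)\,\mathbb P_n\delta_n^2+o_P(1/n)$. Hence

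$$\frac{2n}{c}\,T_n(y_0)=n\,r_n^tM_n^{-1}r_n+o_P(1)=\|\sqrt n\,\mathbb P_n\Phi\|^2+o_P(1),$$

and the central limit theorem gives the result. □

**Remark 4.1** The condition $\operatorname{ess\,sup}u<\kappa$ entered the proof only through $u<\kappa$ a.e. and (2.2). So part (i) holds whenever some $\xi$ satisfies these two properties and $\mu_0(p\tilde\Phi)=\tilde y$. For instance, let $\mu_0$ be Gaussian on $\mathbb R$, $\Phi(x)=x$ and $\varphi(t)=t\log t-t+1$. Then (i) holds for every real $y$, although $S=\{y_0\}$.

## 5 Convergence of the minimizing measures

The expansion (4.3) also identifies the members of $\mathcal F$ as limits of the optimally reweighted samples. The next statement includes Theorem 5.1 of Pelletier (2011).

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold, and let $y\in S$. Let $w_n$ be feasible with probability tending to one, with $\mathbb P_n\varphi(w_n)\le T_n(y)+o_P(1)$. Then $\mathbb P_n|w_n-p|\to0$ in probability. In particular, $w_n\mathbb P_n$ converges weakly to $p\,\mu_0$, in probability.*

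**Proof.** Let $D(t,s)=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)\ge0$. By feasibility and (4.3),

$$\mathbb P_nD(w_n,p)=\mathbb P_n\varphi(w_n)-\langle\xi,\tilde y\rangle+\mathbb P_n\varphi^*(u)=o_P(1).$$

Let $B$ be an upper bound for $p$, and let $0<\varepsilon<B/2$. By continuity and strict convexity, $d_\varepsilon=\min\{D(s-\varepsilon,s):2\varepsilon\le s\le B\}$ is positive. Since $D(\cdot,s)$ is nonincreasing on $[0,s]$, we have, for $t\ge0$ and $0<s\le B$,

$$(s-t)_+\le2\varepsilon+(B/d_\varepsilon)\,D(t,s).$$

With probability tending to one, $\mathbb P_n\varphi(w_n)$ is finite and so $w_n\ge0$. As $\varepsilon$ is arbitrary, $\mathbb P_n(p-w_n)_+\to0$ in probability. Therefore

$$\mathbb P_n|w_n-p|=2\,\mathbb P_n(p-w_n)_++1-\mathbb P_np=o_P(1).$$

For every bounded measurable $f$, we obtain $\mathbb P_n(w_nf)=\mathbb P_n(pf)+o_P(1)=\mu_0(pf)+o_P(1)$. □

## A Technical Lemma

The second statement below is standard in empirical likelihood; see Owen (1990).

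**Lemma A.1** *(i) If $0<p<\infty$ almost everywhere, then $\mu_0(\mathbf 1_{\{\eta\le p\le1/\eta\}}\tilde\Phi\tilde\Phi^t)$ is positive definite for all small $\eta>0$.*

*(ii) $\max_{i\le n}\|\tilde\Phi(X_i)\|=o_P(\sqrt n)$.*

**Proof.** (i) As $\eta\downarrow0$, the matrix converges to $\mu_0(\tilde\Phi\tilde\Phi^t)$ by dominated convergence. The limit is positive definite by linear independence.

(ii) For $\varepsilon>0$, the maximum exceeds $\varepsilon\sqrt n$ with probability at most

$$n\,\mu_0\{\|\tilde\Phi\|>\varepsilon\sqrt n\}\le\varepsilon^{-2}\mu_0\big(\|\tilde\Phi\|^2\,\mathbf 1_{\{\|\tilde\Phi\|>\varepsilon\sqrt n\}}\big),$$

which tends to $0$. □
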